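# Non-resonant frequencies replace the tree assumption: global finite-time synchronization of oscillators with hybrid sign coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mariano, Bertollo, Postoyan and Zaccarian introduced hysteretic coupling rules that synchronize leaderless oscillators from every initial condition when the network is a tree. Their analysis treats differences between natural frequencies as a disturbance. We ask whether these differences can help. For the same controller, with the sign coupling function and gain $\kappa$, we show that identical oscillators synchronize globally only on trees. In contrast, $n\ge3$ oscillators with frequencies $\omega_i$ and mean frequency $\bar\omega$ synchronize globally on *every* connected graph if and only if $0<|\sum_{i\in S}(\omega_i-\bar\omega)|<\kappa$ for each nonempty proper set $S$ of oscillators. Convergence is then uniform and takes finite time, and the frequencies may vary within any compact convex set on which the condition holds. For a given graph and a gain above an explicit threshold, we determine exactly which frequencies prevent synchronization, and we bound the worst-case settling time from both sides. For constant frequencies the threshold is at most $\pi/\delta$ times the gain needed to maintain synchrony, where $\delta$ is the hysteresis parameter. This constant is optimal. Finally, every admissible coupling function that is not essentially a multiple of the sign admits twisted states on infinitely many rings, for all constant frequencies and all large gains.

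## 1 Introduction

Phase synchronization is obstructed by the topology of the circle. In the Kuramoto model, a network with cycles can settle in a *twisted state*, in which the phases wind around a cycle. Even on a tree, there are unstable equilibria near which convergence is arbitrarily slow [6]. Twisted states can be destabilized by reshaping the coupling function with the help of a bound on the network size [18]. Combined with integral action and generic edge weights, this gives almost global synchronization of heterogeneous oscillators on any connected graph [10]. The unwanted equilibria remain, however, so convergence is neither global nor uniform.

On trees, hybrid feedback removes them. Mariano, Bertollo, Postoyan and Zaccarian [11] attach to each edge a logic variable that unwinds the phase mismatch with a hysteresis $\delta\in(0,\pi)$. They prove uniform global practical synchronization for a wide class of coupling functions, and prescribed finite-time synchronization for the sign function and others that jump at the origin. They also show, with three identical oscillators on a triangle, that a cycle can defeat the controller. Acyclic graphs are likewise assumed in hybrid attitude and pose synchronization, from [12] to the recent works [4, 9]. Cycles have been handled by changing the architecture, for example with a leader and a distributed observer [3], or with pulses that reset the phases [14].

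In [11], frequency differences are something that the coupling must overpower. Here we keep the controller unchanged and ask the opposite question: *can unequal frequencies produce global synchronization where equal frequencies cannot?*

For the sign coupling function they can, on every connected graph with a cycle. Call a frequency vector *non-resonant* if no nonempty proper group of oscillators has the same mean frequency as the whole network. Almost every vector is non-resonant, and so is a vector of identical frequencies after one entry is changed by an arbitrarily small amount. We prove that non-resonant oscillators synchronize uniformly, globally and in finite time on every connected graph once $\kappa>\frac12\sum_i|\omega_i-\bar\omega|$. Both conditions are necessary for a statement that covers all graphs. The controller needs no spanning tree, and its coupling function does not depend on the size of the network. Identical oscillators, on the other hand, fail to synchronize globally on every graph with a cycle.

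The reason is arithmetic. A cluster of coinciding phases is pulled by its boundary edges with a force that is an integer multiple of $\kappa$. It can keep pace with the rest of the network only if its frequency deviations add up to such a multiple. Excluding these locked states is half of the proof. The other half is to show that the frequency differences cannot drive phase slips forever, and this uses the energy lost to hysteresis.

For a fixed graph and a large enough gain, the same argument gives a necessary and sufficient condition and two-sided bounds on the settling time. For constant non-resonant frequencies, all but finitely many gains above $(\pi/\delta)\kappa_c$ suffice, where $\kappa_c$ is the gain needed merely to maintain synchrony. Rotating waves on complete bipartite graphs show that $\pi/\delta$ cannot be lowered. We also show that, up to scaling and finitely many values, the sign function is the only coupling function in the class of [11] with this behavior.

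That heterogeneity can stabilize synchronous motion is known [13, 15, 19]. Those works concern the stability of particular synchronous states, whereas our statements cover all initial conditions. Cluster formation under discontinuous all-to-all coupling on the circle is analyzed in [16], where finite-time synchronization requires restrictions on the initial phases. Cut-based gain thresholds such as $\kappa_c$ are familiar for sign coupling in Euclidean space [2, 5]. Our non-resonance condition is the analogue of nondegeneracy in minimum-cost flow problems, and detuning one oscillator corresponds to the classical perturbation that enforces it [1, Ch. 11]. We are not aware of an earlier use of this idea for synchronization on the circle.

Section 2 fixes notation and Section 3 recalls the model. Section 4 contains the main results, and Section 5 treats the optimality of the gain and of the coupling function. Section 6 works out examples. Two key estimates are proved in Section 7, and two auxiliary lemmas in the Appendix.

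## 2 Preliminaries

**Notation.** We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, sum and maximum norms, $e_i$ for the standard basis vectors, and $\mathbf 1$ for a vector of ones. Let $\mathcal V:=\{1,\dots,n\}$, with $n\ge3$ throughout. A set $S\subset\mathcal V$ is *proper* if it is neither empty nor $\mathcal V$. For $w\in\mathbb R^n$, put $w(S):=\sum_{i\in S}w_i$.

A tilde denotes orthogonal projection, of a vector or of a set, onto $H:=\{w\in\mathbb R^n:w(\mathcal V)=0\}$. Thus $\omega$ is non-resonant when $\tilde\omega(S)\ne0$ for all proper $S$. For $w\in H$,
$$\max_S|w(S)|=\tfrac12|w|_1\le\tfrac{\sqrt n}{2}|w|.\tag{1}$$
For $y\in\mathbb R^m$, let $\operatorname{Sgn}(y)$ be the set of $f\in[-1,1]^m$ such that $f_\ell=\operatorname{sign}(y_\ell)$ whenever $y_\ell\neq0$. This is the subdifferential of $|y|_1$, and it is monotone:
$$(f-f')^\top(y-y')\ge0\qquad\text{for }f\in\operatorname{Sgn}(y),\ f'\in\operatorname{Sgn}(y').\tag{2}$$

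**Background on graph theory.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple connected graph with $m$ edges and diameter $d$, oriented arbitrarily. In its incidence matrix $B$, the column of the edge $\ell=(i,j)$ is $e_j-e_i$. The *cut* $\partial S$ of a proper set $S$ consists of the edges with exactly one end in $S$. We have
$$(Bf)(S)=\sum_{\ell\in\partial S}\pm f_\ell,\tag{3}$$
with signs given by the orientation. A set of edges meets every cut if and only if it forms a connected spanning subgraph, in which case its columns in $B$ span $H$. Gale's feasibility theorem for flows [7] states that
$$\kappa_c(\omega):=\max_{S\text{ proper}}\frac{|\tilde\omega(S)|}{|\partial S|}=\min\{|p|_\infty:Bp=\tilde\omega\}.\tag{4}$$
The *ring* is the graph whose $k$-th edge is $(k,k+1)$, with indices modulo $n$. On the ring, $(Bf)_k=f_{k-1}-f_k$.

## 3 Hybrid coupling on a connected graph

### 3.1 Jump and flow dynamics

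We recall the model of [11], which is set in the formalism of [8]. Fix $\delta\in(0,\pi)$. The state and the vector of edge mismatches are
$$x=(\theta,q)\in X:=[-\pi-\delta,\pi+\delta]^n\times\{-1,0,1\}^m,\qquad y:=B^\top\theta+2\pi q.$$
There are two kinds of jump.

- A *slip* of the edge $\ell=(i,j)$ is allowed when $|y_\ell|\ge\pi+\delta$. It replaces $q_\ell$ by a minimizer of $|\theta_j-\theta_i+2\pi h|$ over $h\in\{-1,0,1\}$.
- A *wrap* of node $i$ is allowed on the closure of $\{x\in X:|\theta_i|=\pi+\delta,\ |y|_\infty<\pi+\delta\}$. It sets $\theta^+=\theta-2\pi\operatorname{sign}(\theta_i)e_i$ and $q^+=q+\operatorname{sign}(\theta_i)B^\top e_i$.

The jump set $D$ consists of the states at which some jump is allowed. The flow set is $C:=\operatorname{cl}(X\setminus D)$, and the flow is
$$\dot\theta\in\Omega-\kappa B\widehat\Sigma(y),\qquad\dot q=0,\qquad x\in C.\tag{5}$$
Here $\kappa>0$ and $\widehat\Sigma(y):=\prod_\ell\widehat\sigma(y_\ell)$. The coupling function $\sigma$ is odd and piecewise continuous on $[-\pi-\delta,\pi+\delta]$, and $\widehat\sigma(s)$ is the convex hull of $\sigma(s)$ and the one-sided limits of $\sigma$ at $s$. **Except in Section 5.2, $\sigma$ is the sign function**, so that $\widehat\Sigma=\operatorname{Sgn}$.

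The set $\Omega\subset\mathbb R^n$ of possible frequency vectors is nonempty, compact and convex. Hence (5) covers all frequencies $\omega(\theta,t)$ with values in $\Omega$. In [11] this set is a cube $[\omega_{\rm m},\omega_{\rm M}]^n$. Constant frequencies correspond to $\Omega=\{\omega\}$.

### 3.2 Solutions

The next lemma collects Lemmas 1–3 and Proposition 1 of [11]. Their proofs use neither that $\mathcal G$ is a tree nor that $\Omega$ is a cube.

**Lemma 1.** *Jumps map into $X$. A wrap of node $i$ leaves $y$ and the other phases unchanged and gives $|\theta_i^+|=\pi-\delta$. A slip of $\ell$ leaves $\theta$ and the other mismatches unchanged and gives $|y_\ell^+|\le\max(\pi,2\delta)$. The system satisfies the hybrid basic conditions of [8, As. 6.5]. Every maximal solution is defined for all $t\ge0$ and has finitely many jumps in bounded time.*

A slip changes $y_\ell$ by a multiple of $2\pi$. Therefore a slip from $y_\ell=\pm(\pi+\delta)$ leads to $y_\ell^+=\mp(\pi-\delta)$. The set $X_\circ:=\{x\in X:|y|_\infty\le\pi+\delta\}$ contains $C$ and is forward invariant. Every maximal solution enters it at $t=0$.

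Consider an interval $[t_0,t_1]$ on which a solution lies in $X_\circ$ and does not slip, although it may wrap. Let $z(t)\in H$ be the projection of $\int_{t_0}^t\dot\theta$. Then, for almost every $t$,
$$y=y(t_0)+B^\top z,\qquad\dot z=\tilde\omega-\kappa Bf\quad\text{for some }\omega\in\Omega,\ f\in\operatorname{Sgn}(y).\tag{6}$$
Since $|B^\top z|_\infty\le2(\pi+\delta)$, the entries of $z$ lie in an interval of length $2(\pi+\delta)d$. They have zero mean, so
$$|z(t)|\le R:=(\pi+\delta)\,d\sqrt n.\tag{7}$$

The following lemma, proved in the Appendix, lets us construct solutions from real-valued phases.

**Lemma 2.** *Let $\vartheta:[0,\infty)\to\mathbb R^n$ be Lipschitz, and let $y^0\equiv B^\top\vartheta(0)\pmod{2\pi}$ with $|y^0|_\infty<\pi+\delta$. There is a hybrid arc, defined for all $t\ge0$, that starts with $y=y^0$, obeys the jump rules, flows only in $C$, and satisfies $\theta\equiv\vartheta\pmod{2\pi}$, $\dot\theta=\dot\vartheta$ and $\dot q=0$.*

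## 4 Finite-time stability properties

### 4.1 The locking set and the main results

The synchronization set is $\mathcal A:=\{x\in X:y=0\}$. It is *globally attractive* if every maximal solution converges to it. The *settling time* $T^\star\in[0,\infty]$ is the infimum of the $T$ such that every solution is in $\mathcal A$ whenever $t>T$. We call $\mathcal A$ *uniformly globally finite-time stable* if $T^\star<\infty$ and there is $\beta\in\mathcal{KL}$ such that all solutions satisfy
$$|x(t,\mathfrak j)|_{\mathcal A}\le\beta(|x(0,0)|_{\mathcal A},t+\mathfrak j).$$
Here $\mathfrak j$ counts jumps and $|\cdot|_{\mathcal A}$ is the distance to $\mathcal A$.

A first obstruction is a gain that is too small.

**Lemma 3.** *If $\kappa<\kappa_c(\omega)$ for some $\omega\in\Omega$, then $\mathcal A$ is not globally attractive.*

**Proof.** Choose $S$ with $\tilde\omega(S)>\kappa|\partial S|$, and take a maximal solution with constant frequency $\omega$. By (3) and (6), $z(S)$ increases at rate at least $\tilde\omega(S)-\kappa|\partial S|$ between slips. By (7), the solution slips infinitely often, so it does not converge to $\mathcal A$. ∎

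The second obstruction is described by the *locking set* and the associated *margin*:
$$\mathcal L:=\{Bf:\ |f|_\infty\le1,\ \ |f_\ell|=1\text{ on all edges of some cut}\},\qquad\mu:=\operatorname{dist}(\widetilde\Omega,\kappa\mathcal L).\tag{8}$$
The distance is Euclidean. The set $\mathcal L$ is compact and depends only on the graph. By (3), it lies in the finite union of the hyperplanes $\{w\in H:w(S)=k\}$, where $S$ is proper and $k$ is an integer with $|k|\le m$.

We use the following condition on the gain.

**Property 1.** *At least one of the following holds.*

a) *$\kappa\ge\frac12|\tilde\omega|_1$ for all $\omega\in\Omega$. In this case set $r:=0$.*

b) *$\kappa>\frac\pi\delta\kappa_c(\omega^\circ)$ for some $\omega^\circ\in\Omega$, and no interval $\{\tilde\omega(S):\omega\in\Omega\}$ has an integer multiple of $\kappa$ in its interior. In this case set $r:=\kappa_c(\omega^\circ)/\kappa$.*

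The second requirement in b) is automatic for constant frequencies. In both cases $r<\delta/\pi$, and we define
$$N:=\frac{(1+r)(\pi+\delta)\,m}{2(\delta-\pi r)}.$$
We first state the result for a fixed graph. Its proof is in Section 4.3.

**Theorem 1.** *Consider the sign coupling on a connected graph, and assume Property 1. The following are equivalent:*

(i) *$\mathcal A$ is globally attractive;*

(ii) *$\mathcal A$ is uniformly globally finite-time stable;*

(iii) *$\mu>0$.*

*When they hold,*
$$\frac{\delta}{\sqrt2\,\mu}\le T^\star\le\frac{(N+1)R}{\mu}.\tag{9}$$
*The implication (i)$\Rightarrow$(iii) and the lower bound in (9) hold without Property 1.*

Under item a) of Property 1, the two sides of (9) differ by a factor that is polynomial in $n$ and $1/\delta$. If the graph is unknown, the criterion becomes explicit.

**Theorem 2.** *Consider the sign coupling, with $n\ge3$, $\kappa>0$ and $\Omega$ compact and convex. The set $\mathcal A$ is globally attractive for every connected graph on $\mathcal V$ if and only if*
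$$0<|\tilde\omega(S)|<\kappa\qquad\text{for all proper }S\text{ and all }\omega\in\Omega.\tag{10}$$
*In that case $\mathcal A$ is uniformly globally finite-time stable on each of these graphs, and*
$$T^\star\le\frac{2\pi^2\,m\,n\,d}{\delta\,g},\qquad g:=\min_{S\text{ proper},\ \omega\in\Omega}\ \min\{|\tilde\omega(S)|,\ \kappa-|\tilde\omega(S)|\}.\tag{11}$$

**Proof.** Assume (10). Item a) of Property 1 holds by (1), and $g>0$ by compactness. Each $w\in\kappa\mathcal L$ has $w(S)\in\kappa\mathbb Z$ for some proper $S$. Hence, for $\omega\in\Omega$,
$$g\le|\tilde\omega(S)-w(S)|\le\tfrac{\sqrt n}2|\tilde\omega-w|.$$
Thus $\mu\ge2g/\sqrt n$ and Theorem 1 applies. The bounds $N+1\le2\pi m/\delta$ and $R\le2\pi d\sqrt n$ give (11).

For the converse, suppose first that $\frac12|\tilde\omega|_1\ge\kappa$ for some $\omega\in\Omega$. Take the path that visits the nodes in order of decreasing frequency. It has $\kappa_c(\omega)=\frac12|\tilde\omega|_1$. If $\kappa<\kappa_c(\omega)$, Lemma 3 applies. If $\kappa=\kappa_c(\omega)$, the solution of $\kappa Bf=\tilde\omega$ has $|f|_\infty=1$. Each edge of a path is a cut, so $\mu=0$. In both cases $\mathcal A$ is not globally attractive.

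It remains to treat $\omega\in\Omega$ with $\frac12|\tilde\omega|_1<\kappa$ and $\tilde\omega(S)=0$ for a proper $S$. Number first the nodes of $S$ and then the others, each group in order of decreasing frequency. The partial sums $s_k:=\tilde\omega_1+\dots+\tilde\omega_k$ lie in $[0,\kappa)$ and vanish for $k=|S|$ and $k=n$. On the ring, the vector
$$f_k:=1-s_k/\kappa\tag{12}$$
satisfies $\kappa Bf=\tilde\omega$ and $|f|_\infty\le1$, and it equals $1$ on both edges of $\partial S$. Again $\mu=0$. ∎

For constant frequencies, a well-connected graph allows a smaller gain.

**Corollary 1.** *Let $\mathcal G$ be connected and $\Omega=\{\omega\}$, with $\omega$ non-resonant. Then $\mathcal A$ is uniformly globally finite-time stable for every $\kappa>\frac12|\tilde\omega|_1$, and for all but finitely many $\kappa>\frac\pi\delta\kappa_c(\omega)$.*

**Proof.** The first claim follows from Theorem 2. For the second, item b) of Property 1 holds, and $\mu=0$ forces $\kappa=|\tilde\omega(S)|/k$ for some proper $S$ and some $k\in\{1,\dots,m\}$. ∎

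As $\delta\to\pi$, the second threshold approaches the necessary gain of Lemma 3. The next corollary concerns the uncertainty set of [11], with a constant bias added to one oscillator.

**Corollary 2.** *Let $\Omega=[\omega_{\rm m},\omega_{\rm M}]^n+be_1$ and $\Delta:=\omega_{\rm M}-\omega_{\rm m}\geq 0$. If $(n-1)\Delta<b\le\kappa$, then $\mathcal A$ is uniformly globally finite-time stable on every connected graph, and*
$$T^\star\le\frac{2\pi^2\,m\,n^2d}{\delta\,(b-(n-1)\Delta)}.$$

**Proof.** Passing to complements, it suffices to check (10) for proper sets $S$ with $1\notin S$. With $s:=|S|$,
$$-\tilde\omega(S)\ge\frac sn\big(b-(n-s)\Delta\big),\qquad b+\tilde\omega(S)\ge\frac{n-s}n(b-s\Delta).$$
So (10) holds with $g\ge(b-(n-1)\Delta)/n$. ∎

The biased oscillator is not a leader, since it responds to its neighbors like any other. When $\Delta=0$, an arbitrarily small bias is enough.

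### 4.2 Cycles and identical oscillators

The next lemma, proved in the Appendix, shows that heterogeneity is needed as soon as there is a cycle.

**Lemma 4.** *$0\in\mathcal L$ if and only if $\mathcal G$ contains a cycle.*

**Corollary 3.** *For identical oscillators, that is $\widetilde\Omega=\{0\}$, the set $\mathcal A$ is globally attractive if and only if $\mathcal G$ is a tree. If $\mathcal G$ contains a cycle, then for every $\Omega$ and every $\kappa>0$,*
$$T^\star\ge\frac{\delta}{\sqrt2\,\min_{\omega\in\Omega}|\tilde\omega|},$$
*with the convention $1/0=\infty$.*

**Proof.** If $\widetilde\Omega=\{0\}$, item a) of Property 1 holds, and $\mu>0$ exactly when $0\notin\mathcal L$. In general, $0\in\mathcal L$ gives $\mu\le\min_\Omega|\tilde\omega|$. Apply Theorem 1 and Lemma 4. ∎

For the sign function, this extends the triangle example of [11, Section 5.2] to all graphs with a cycle. It also shows that on such graphs the settling time cannot be prescribed by raising the gain alone. The heterogeneity limits the speed of synchronization.

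### 4.3 Two estimates and the proof of Theorem 1

Theorem 1 rests on a bound on the time between slips and a bound on their number. Both are proved in Section 7.

**Proposition 1.** *Suppose that $\mu>0$ and that $\kappa\ge\kappa_c(\omega^\circ)$ for some $\omega^\circ\in\Omega$. Then $\kappa\ge\kappa_c(\omega)$ for all $\omega\in\Omega$. Moreover, any interval on which a solution stays in $X_\circ\setminus\mathcal A$ without slipping has length at most $R/\mu$.*

**Proposition 2.** *Under Property 1, a solution that starts in $X_\circ$ slips at most $N$ times.*

**Proof of Theorem 1.** The implication (ii)$\Rightarrow$(i) is immediate.

*Proof of (i)$\Rightarrow$(iii) and of the lower bound.* Choose $\omega\in\Omega$, a proper set $S$ and $f^0\in[-1,1]^m$ such that $|f^0_\ell|=1$ on $\partial S$ and $|\tilde\omega-\kappa Bf^0|=\mu$. Let $y^0_\ell:=\pi f^0_\ell$ on $\partial S$ and $y^0_\ell:=0$ elsewhere. Then $f^0\in\operatorname{Sgn}(y^0)$. By Lemma 2, $y^0$ is the mismatch vector of a state with phases $\pi$ on $S$ and $0$ elsewhere.

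Take a maximal solution from this state with constant frequency $\omega$. Up to the first slip, (6) and (2) give
$$\tfrac12\tfrac{d}{dt}|z|^2=z^\top(\tilde\omega-\kappa Bf^0)-\kappa(y-y^0)^\top(f-f^0)\le\mu|z|.$$
Hence $|z|\le\mu t$ and $|y-y^0|_\infty\le\sqrt2\,\mu t$. As long as $\sqrt2\,\mu t<\delta$, the solution can neither slip nor reach $\mathcal A$. This proves the lower bound. If $\mu=0$, then $y=y^0$ forever and (i) fails. Property 1 has not been used.

*Proof of (iii)$\Rightarrow$(ii) and of the upper bound.* By (1) and (4), either item of Property 1 gives $\kappa\ge\kappa_c(\omega^\circ)$ for some $\omega^\circ\in\Omega$. So Proposition 1 applies.

We first show stability. Let $|x(0,0)|_{\mathcal A}=\varepsilon<1$. A nearest point of $\mathcal A$ has the same $q$, so initially $y=B^\top\zeta$ with $\zeta\in H$ and $|\zeta|\le\varepsilon$. Up to the first slip, $y=B^\top\xi$ with $\xi:=\zeta+z$. By (4),
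$$\tfrac12\tfrac d{dt}|\xi|^2=\xi^\top\tilde\omega-\kappa|y|_1\le(\kappa_c(\omega)-\kappa)|y|_1\le0.$$
Thus $|y|_\infty\le\sqrt2\,\varepsilon<\pi$, and no slip ever occurs. The function $|y|$ is continuous on the compact set $X$ and vanishes exactly on $\mathcal A$. Hence $\mathcal A$ is stable and forward invariant.

Every maximal solution enters $X_\circ$ at $t=0$. By Proposition 2, its time outside $\mathcal A$ splits into at most $N+1$ intervals without slips. Each has length at most $R/\mu$ by Proposition 1. This proves the upper bound in (9). The compact set $\mathcal A$ is now stable and globally attractive for a system that satisfies the hybrid basic conditions. The $\mathcal{KL}$ estimate follows from these facts by [8, Thms. 6.8 and 7.12]. ∎

## 5 Optimality of the gain and of the coupling function

### 5.1 The factor $\pi/\delta$

In [11], $\delta$ serves to exclude Zeno solutions. The next theorem shows that it also sets the worst-case gap between maintaining synchrony and reaching it from everywhere.

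**Theorem 3.** *Let $\delta\in(0,\pi)$ and $0<c<\pi/\delta$. There are a complete bipartite graph and a constant non-resonant $\omega$ such that, for every $\kappa\in(0,c\,\kappa_c(\omega)]$, the sign-coupled network has a solution that slips infinitely often.*

As in Corollary 1, $\mu>0$ for all but finitely many of these gains. Therefore $\pi/\delta$ cannot be replaced by a smaller constant in Property 1 or in Corollary 1.

**Proof.** Take nodes $u_1,\dots,u_{n_1}$ and $v_1,\dots,v_{n_2}$, where $n_2=n_1+1$, and all edges $(v_k,u_j)$. Let $\omega:=B\mathbf 1$, so that each $u_j$ has frequency $n_2$ and each $v_k$ has frequency $-n_1$. The two expressions in (4) give $\kappa_c(\omega)=1$. A set with $\alpha$ nodes $u_j$ and $\alpha'$ nodes $v_k$ has frequency sum $\alpha n_2-\alpha'n_1$. Since $n_1$ and $n_2$ are coprime, $\omega$ is non-resonant.

We construct a wave in which all mismatches follow one sawtooth profile with different delays. Let $\chi_\rho$ be the $1$-periodic function equal to $1$ on $[0,\rho)$ and to $-1$ on $[\rho,1)$. For $\nu\in\{n_1,n_2\}$, define
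$$h_\nu(s):=\int_0^s\sum_{i=1}^{\nu}\big(1-\kappa\chi_\rho(s'+i/\nu)\big)\,ds',\qquad Y:=h_{n_1}+h_{n_2}.$$
The integrand has period $1/\nu$, so
$$h_\nu(s+i/\nu)=h_\nu(s)+h_\nu(i/\nu),\qquad i\in\mathbb Z.\tag{13}$$
Among $\nu$ equally spaced points of $\mathbb R/\mathbb Z$, the number that lie in $[0,\rho)$ is within $1$ of $\nu\rho$. With $n=n_1+n_2$, this gives almost everywhere
$$\big|Y'-n\big(1-\kappa(2\rho-1)\big)\big|\le4c.\tag{14}$$

Let $\rho_0:=(\pi+\delta)/(2\pi)$, so that $c(2\rho_0-1)=c\delta/\pi<1$. Fix $\frac12<\rho_-<\rho_0<\rho_+<1$ with $c(2\rho_+-1)<1$. By (14), for large $n$ the function $Y$ is strictly increasing, and $Y(\rho)/Y(1)-\rho\to0$ as $n\to\infty$. Both statements are uniform in $\rho\in[\rho_-,\rho_+]$ and $\kappa\in(0,c]$.

The ratio $Y(\rho)/Y(1)$ is continuous in $\rho$. Hence, for one sufficiently large $n$ and every $\kappa\in(0,c]$, we can choose $\rho$ so that this ratio equals $\rho_0$. With $\tau:=2\pi/Y(1)$,
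$$\tau Y(0)=0,\qquad\tau Y(\rho)=\pi+\delta,\qquad\tau Y(s+1)=\tau Y(s)+2\pi.\tag{15}$$
Define
$$\vartheta_{u_j}(t):=\tau\Big[h_{n_2}\big(\tfrac t\tau+\tfrac j{n_1}\big)+h_{n_1}\big(\tfrac j{n_1}\big)\Big],\qquad
\vartheta_{v_k}(t):=-\tau\Big[h_{n_1}\big(\tfrac t\tau+\tfrac k{n_2}\big)+h_{n_2}\big(\tfrac k{n_2}\big)\Big].$$
By (13), $\vartheta_{u_j}-\vartheta_{v_k}=\tau Y(s_{jk})$, where $s_{jk}:=t/\tau+j/n_1+k/n_2$.

Apply Lemma 2 with initial mismatches in $[\delta-\pi,\delta+\pi)$. Each mismatch increases to $\pi+\delta$, slips to $\delta-\pi$, and repeats with period $\tau$. By (15), its sign is $\chi_\rho(s_{jk})$ for almost every $t$. Finally,
$$\dot\vartheta_{u_j}=n_2-\kappa\sum_k\chi_\rho(s_{jk}),\qquad\dot\vartheta_{v_k}=-n_1+\kappa\sum_j\chi_\rho(s_{jk}).$$
These are the equations (5), so the arc is a solution. ∎

### 5.2 Other coupling functions

An odd piecewise continuous function either agrees with a multiple of the sign function outside a finite set, or takes different values at two positive continuity points. In the second case no choice of constant frequencies helps at high gain, even for practical synchronization.

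**Theorem 4.** *Suppose that $\sigma(a)\ne\sigma(b)$ for two continuity points $0<a<b<\pi+\delta$. For infinitely many $n$, the ring with $n$ nodes has the following property. For every constant $\omega\in\mathbb R^n$ and every sufficiently large $\kappa$, there is a complete solution whose mismatches are all constant and lie in $(a,b)$.*

**Proof.** Let $I:=(\sigma(a)+\sigma(b))/2$ and $\varsigma:=\operatorname{sign}(\sigma(b)-\sigma(a))$. Let $\Psi$ be the primitive of $\varsigma(\sigma-I)$ whose minimum on $[a,b]$ is zero. Since $\Psi'(a)<0<\Psi'(b)$, this minimum is attained at some $s_0\in(a,b)$, and $\eta:=\min\{\Psi(a),\Psi(b)\}>0$.

By Dirichlet's approximation theorem, there are infinitely many $n$ for which some integer $k$ makes $|2\pi k-ns_0|$ so small that
$$s_1:=2\pi k-(n-1)s_0\in(a,b),\qquad\Psi(s_1)<\eta/2.$$
Fix such $n$ and $k$. Write $\tilde\omega=Bp$ and let $\kappa>2(b-a)|p|_1/\eta$. Let $y$ minimize
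$$\sum_\ell\big(\Psi(y_\ell)-\varsigma p_\ell y_\ell/\kappa\big)\qquad\text{over }\Big\{y\in[a,b]^n:\sum_\ell y_\ell=2\pi k\Big\}.$$
The linear part varies by less than $\eta/2$ on this set. The sum $\sum_\ell\Psi(y_\ell)$ is below $\eta/2$ at $(s_1,s_0,\dots,s_0)$, and is at least $\eta$ when some entry equals $a$ or $b$. Hence $y\in(a,b)^n$.

For $\ell\ne\ell'$, increase $y_\ell$ and decrease $y_{\ell'}$ by the same small amount. Minimality shows that the right derivative of the $\ell$-th summand is at least the left derivative of the $\ell'$-th. Both one-sided derivatives of the $\ell$-th summand belong to the compact interval
$$J_\ell:=\varsigma\big(\widehat\sigma(y_\ell)-I-p_\ell/\kappa\big).$$
Thus $\max J_\ell\ge\min J_{\ell'}$ for all $\ell,\ell'$, and these intervals have a common point. Equivalently, $f:=p/\kappa+\lambda\mathbf 1$ lies in $\widehat\Sigma(y)$ for some $\lambda\in\mathbb R$.

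On the ring $B\mathbf 1=0$, so $\omega-\kappa Bf=\bar\omega\mathbf 1$. Since $\sum_\ell y_\ell\in2\pi\mathbb Z$, there is $\vartheta^0$ with $y\equiv B^\top\vartheta^0\pmod{2\pi}$. Lemma 2, applied to $\vartheta(t)=\vartheta^0+\bar\omega t\mathbf 1$, gives the solution. ∎

## 6 Illustrations

We return to the sign coupling and evaluate the criterion on three families of graphs.

**Rings.** Let $\omega$ be constant and $\kappa\ge\frac12|\tilde\omega|_1$, and let $s_1,\dots,s_n$ be the partial sums of $\tilde\omega$ around the ring. The solutions of $\kappa Bf=\tilde\omega$ are $f_k=\lambda-s_k/\kappa$, with $\lambda\in\mathbb R$. Their entries differ by at most $1$, so they cannot include both $1$ and $-1$. Any two edges form a cut, and every cut has at least two edges.

By Theorem 1, $\mathcal A$ is globally attractive if and only if the maximum and the minimum of the $s_k$ are each attained only once. In particular, at such gains the triangle of [11] synchronizes globally *unless one frequency is the average of the other two*.

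**Complete graphs.** Let $n$ be odd, $\omega$ constant and $\kappa>\frac12|\tilde\omega|_1$. Then $\mathcal A$ is globally attractive if and only if $\omega$ is non-resonant. Sufficiency follows from Theorem 2. If $\tilde\omega(S)=0$ for a proper $S$, use the flow (12) on a Hamiltonian cycle. The remaining edges form a graph with even degrees, which carries a circulation with values $\pm1$. The combined flow has modulus $1$ on $\partial S$, so $\mu=0$.

Consequently, deciding global attractivity is coNP-hard. Take a subset-sum instance with positive integers $a_1,\dots,a_k$ and an integer target $0<b<\sum_ia_i$. We may assume that $k$ is odd by appending the unusable item $b+1$. Put $\omega:=(a_1,\dots,a_k,-b,\,b-\sum_ia_i)$ and $\kappa:=1+\sum_ia_i$. A proper set with zero sum contains exactly one of the two negative entries. It therefore exists if and only if the instance is solvable.

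**Trees.** Let $\Omega=[\omega_{\rm m},\omega_{\rm M}]^n$ and $\Delta=\omega_{\rm M}-\omega_{\rm m}$, so that $\frac12|\tilde\omega|_1\le n\Delta/4$ on $\Omega$. If $\kappa>n\Delta/4$, the unique solution of $\kappa Bf=\tilde\omega$ has $|f|_\infty<1$. Hence $\mu>0$, and Theorem 1 gives uniform global finite-time stability.

By Lemma 3, this threshold cannot be lowered for a path with $n$ even. The sufficient gain in [11, Section 8.3] is at least $2(n-1)\Delta/\lambda_{\min}(B^\top B)$, which has order $n^3\Delta$ on a path.

## 7 Proof of Propositions 1 and 2

### 7.1 Motion between slips

We show that, between slips, the state approaches a single target that works for all frequencies in $\Omega$. At this target all phases agree modulo $2\pi$. The target is therefore synchronized or outside the flow set.

**Proof of Proposition 1.** Fix $y^0\in\mathbb R^m$. By (4), $\tilde\omega^\circ=\kappa Bp$ for some $p$ with $|p|_\infty\le1$. The polyhedral convex function
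$$z\mapsto|y^0+B^\top z|_1-p^\top(y^0+B^\top z)$$
is nonnegative, so it attains its minimum [17, Cor. 27.3.2]. It is invariant under adding multiples of $\mathbf 1$, so it has a minimizer $z^*\in H$. Put $y^*:=y^0+B^\top z^*$. The optimality condition is
$$\tilde\omega^\circ\in K:=\kappa B\operatorname{Sgn}(y^*).$$

Let $O:=\{w\in H:\operatorname{dist}(w,\widetilde\Omega)<\mu\}$. This set is convex, open in $H$ and disjoint from $\kappa\mathcal L$. Take any $w\in K\cap O$ and write $w=\kappa Bf$ with $f\in\operatorname{Sgn}(y^*)$. Since $w\notin\kappa\mathcal L$, the edges with $|f_\ell|<1$ meet every cut. On these edges $y^*_\ell=0$. The corresponding entries of $f$ can therefore be perturbed freely within $\operatorname{Sgn}(y^*)$, and the corresponding columns of $B$ span $H$. It follows that $w$ is interior to $K$ in $H$.

Thus $K\cap O$ is nonempty, open and closed in the connected set $O$. Hence $O\subset K$, and since $K$ is closed,
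$$\tilde\omega+\mu u\in\kappa B\operatorname{Sgn}(y^*)\qquad\text{for all }\omega\in\Omega\text{ and all }u\in H\text{ with }|u|\le1.\tag{16}$$
Taking $u=0$ gives $\kappa_c(\omega)\le\kappa$ on $\Omega$. We have also shown that $y^*$ vanishes on a connected spanning subgraph.

Now let a solution stay in $X_\circ\setminus\mathcal A$ without slipping on $[t_0,t_1]$, and take $y^0=y(t_0)$. We claim that $z(t)\ne z^*$ on this interval. Otherwise $y(t)=y^*$ vanishes on a connected spanning subgraph, so all phases agree modulo $2\pi$ and $y(t)\in2\pi\mathbb Z^m$. Since $|y(t)|_\infty<2\pi$, this forces $y(t)=0$, a contradiction.

Put $u:=(z-z^*)/|z-z^*|$. At almost every time, take $\omega$ and $f$ as in (6), and use (16) to write $\tilde\omega+\mu u=\kappa Bf^*$ with $f^*\in\operatorname{Sgn}(y^*)$. By (2),
$$\frac d{dt}|z-z^*|=u^\top(\tilde\omega-\kappa Bf)=-\mu-\kappa\,\frac{(y-y^*)^\top(f-f^*)}{|z-z^*|}\le-\mu.$$
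Integrating and using (7), we obtain
$$\mu(t_1-t_0)\le|z^*|-|z(t_1)-z^*|\le|z(t_1)|\le R.\qquad∎$$

### 7.2 Counting the slips

For the sign coupling, the Lyapunov function of [11] is $|y|_1$. We tilt it by a linear term and use the integrality of the forces on clusters.

**Proof of Proposition 2.** Under item a) of Property 1, let $p:=0$. Under item b), use (4) to choose $p$ with $\kappa Bp=\tilde\omega^\circ$ and $|p|_\infty=r$. In both cases,
$$\big(k-(Bp)(S)\big)\big(\tilde\omega(S)-\kappa k\big)\le0\qquad\text{for all }S\subset\mathcal V,\ k\in\mathbb Z,\ \omega\in\Omega.\tag{17}$$
Indeed, under a) the product is at most $\kappa(|k|-k^2)\le0$. Under b), a positive product would place $\kappa k$ strictly between $\tilde\omega^\circ(S)$ and $\tilde\omega(S)$, which is excluded.

Define $V(x):=|y|_1-p^\top y$. On $X_\circ$,
$$0\le V\le(1+r)(\pi+\delta)m.\tag{18}$$

Along flows $V$ is absolutely continuous. At almost every time, (6) holds and all the functions $y_\ell$ and $|y_\ell|$ are differentiable. At such a time, $y_\ell=0$ implies $\dot y_\ell=0$. Therefore
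$$\dot V=(f-p)^\top\dot y=(Bf-Bp)^\top\dot z.$$
Call *clusters* the node sets of the connected components of the spanning subgraph with edge set $\{\ell:y_\ell=0\}$. Since $\dot y_\ell=0$ on these edges, $\dot z$ is constant on each cluster $S$. Every edge leaving $S$ has $y_\ell\ne0$, so $k_S:=(Bf)(S)$ is an integer by (3). Summing (6) over $S$ shows that the value of $\dot z$ on $S$ is $(\tilde\omega(S)-\kappa k_S)/|S|$. By (17),
$$\dot V=\sum_{\text{clusters }S}\frac{\big(k_S-(Bp)(S)\big)\big(\tilde\omega(S)-\kappa k_S\big)}{|S|}\le0.$$

Wraps do not change $V$. A slip in $X_\circ$ takes $y_\ell$ from $\pm(\pi+\delta)$ to $\mp(\pi-\delta)$, so it changes $V$ by
$$-2\delta\pm2\pi p_\ell\le-2(\delta-\pi r)<0.$$
Together with (18), this allows at most $N$ slips. ∎

## 8 Conclusions

For the hybrid sign coupling of [11], the tree assumption is necessary when the oscillators are identical. For non-resonant frequencies and a gain above an explicit threshold, it can be dropped. Under Property 1, the distance to the locking set decides global synchronization and determines the worst-case settling time up to explicit factors. The constant $\pi/\delta$ in the gain condition is optimal, and no other fixed coupling shape in the class works on all graphs at high gain.

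Two questions remain open. The waves of Theorem 3 use a special two-valued frequency vector, and we do not know whether the factor $\pi/\delta$ is also needed for almost every frequency vector. It would also be useful to know whether a similar mechanism can remove the acyclicity assumption from hybrid attitude synchronization.

## Appendix

**Proof of Lemma 2.** Choose $\theta(0,0)\in(-\pi,\pi]^n$ congruent to $\vartheta(0)$, and put $q(0,0):=(y^0-B^\top\theta(0,0))/(2\pi)$. This is an integer vector whose entries have modulus less than $2$, so the initial state is in $X$. Flow with $\dot\theta=\dot\vartheta$ and $\dot q=0$ outside $D$, and jump whenever the state is in $D$.

By Lemma 1, each jump moves the variable that triggered it, $\theta_i$ or $y_\ell$, a fixed distance away from $\pm(\pi+\delta)$, and leaves the other phases and mismatches unchanged. These variables have bounded speed during flows. Hence jumps do not accumulate, and the arc is defined for all $t\ge0$. Jumps preserve $\theta$ modulo $2\pi$. ∎

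**Proof of Lemma 4.** On a tree $B$ is injective, so $0\notin\mathcal L$.

Otherwise, take a spanning tree and an edge outside it. The fundamental cycle of this edge contains at least two tree edges. Deleting two of them splits the tree into three subtrees with node sets $S_1,S_2,S_3$, any two of which are joined by an edge of $\mathcal G$. The sum $|\partial S_1|+|\partial S_2|+|\partial S_3|$ counts each edge between different parts twice. So one of the three sets, call it $S$, has $|\partial S|$ even.

Both $S$ and its complement induce connected subgraphs. Hence there is a spanning tree with exactly one edge $\ell_0$ in $\partial S$. The other edges of $\partial S$ are odd in number. The fundamental cycle of each of them meets $\partial S$ exactly in that edge and in $\ell_0$. The symmetric difference of these cycles therefore contains $\partial S$.

This symmetric difference has even degrees, so it is an edge-disjoint union of cycles. Sending a unit flow around each of them gives $f\in\{-1,0,1\}^m$ with $Bf=0$ and $|f_\ell|=1$ on $\partial S$. Thus $0\in\mathcal L$. ∎
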